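\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\sfpolicy}{\mathsf{SafeSP}}

\begin{document}

\title{A Short Proof of Optimal Runtime Assurance via Loop Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Runtime Assurance via Loop Deletion}
\institute{}
\maketitle

\begin{abstract}
A runtime assurance system switches between controllers so as to keep a plant safe while earning as much reward as possible. Miller et al.\ showed that an explicit penalty on unsafe states turns this constrained problem into an unconstrained one with a stationary solution. Their proof rests on the existence theorem for optimal policies in discounted Markov decision processes. In this paper, we give a self-contained proof that uses no Bellman equation, fixed point theorem, compactness argument, or induction on the plant. We cut a run at its first repeated state. Its reward is then a weighted average of the rewards obtained by repeating the loop forever and by deleting it. This identity yields an optimal stationary policy, and the same cut shows that the penalty is large enough.
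\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{runtime assurance (RTA) system} decides, at each step, which controller drives a plant. Its \emph{switching policy} must avoid a set $\B$ of unsafe states. Subject to that constraint, it should maximize a discounted reward, such as the time given to an experimental controller. A policy may use memory and randomness, and one that uses neither is called \emph{stationary}.

Miller et al.~\cite[Theorem~1]{miller} remove the constraint by changing the reward. For a deterministic plant with $n$ states, rewards in $[0,r_{\max}]$ and discount factor $\gamma$, they charge $r_{\max}/(\gamma^n(1-\gamma))$ for each step spent in $\B$. The new problem has an optimal stationary policy, and its value is non-negative exactly when safety is achievable. In that case each of its optimal stationary policies solves the original problem.

Their proof has two parts. One is an estimate: an unsafe stationary policy enters $\B$ before it repeats a state, and so pays more than it can ever earn. The other is the fact that no policy beats the best stationary one. This is the substantial step, and it is quoted from the theory of Markov decision processes (MDPs)~\cite{puterman}.

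We observe that the first repeated state, which the estimate needs in any case, also settles the second part. \emph{If a run beats every stationary policy by $\epsilon>0$, then deleting its first loop gives a run that beats every stationary policy by at least $\epsilon/\gamma$.} Since the rewards of runs are bounded, there is no such run.

Our contributions are the following.
\begin{itemize}
\item We prove the whole theorem from the definitions, with the same penalty and against all randomized, history-dependent policies. The proof consists of Proposition~\ref{prop:stationary} and the one-line estimate~\eqref{eq:unsafe}.
\item We repair a degenerate case. The statement in~\cite{miller} tacitly needs $r_{\max}>0$ (Example~\ref{ex:zero}), and our formulation also covers the zero reward.
\item We show that the same identity gives the safety of \emph{all} optimal policies, stationary or not, and recovers the extension to MDPs outlined in~\cite{miller}.
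\end{itemize}

\subsection{Related Work}
\label{sec:related}

The optimality of stationary policies under discounting is classical~\cite{shapley,howard,puterman}. Kozachinskiy~\cite{kozachinskiy} compares the main proof techniques for deterministic games. The Bellman contraction remains a standard justification, even in recent work on the deterministic one-player case~\cite{lu}. Table~\ref{tab:proofs} lists the arguments we know that could replace the citation in~\cite{miller}.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|p{7.2cm}|}
\hline
Argument & What it requires \\ \hline
Fixed point~\cite{shapley,puterman} & Values at all states, Bellman operator, Banach's theorem, verification of optimality \\ \hline
Direct greedy~\cite[Ch.~II]{ross} & Values at all states, optimality equation, greedy policy, verification of optimality \\ \hline
Policy improvement~\cite{howard} & Values at all states, improvement lemma, verification of optimality \\ \hline
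Fair mixing~\cite{gz} & Three conditions on the payoff, induction on the number of edges \\ \hline
Tie-breaking (folklore) & Compactness of the set of runs, continuity of the reward, lexicographically first maximizer, exchange of tails \\ \hline
Loop deletion (this paper) & One identity and one scalar inequality \\ \hline
\end{tabular}
\vspace{0.25cm}
\caption{\small Ways to obtain an optimal stationary policy. In every case the penalty estimate, with its appeal to the first repeated state, is needed as well.}
\label{tab:proofs}
\end{table}

The shortest textbook route is the direct greedy argument. It defines the optimal value from each state, derives the optimality equation, picks a maximizing action at each state, and unrolls the equation to show that these actions attain the values. That argument is not long, and our saving over it lies in the number of objects and steps. We consider only runs from the initial state, and we bound a single real number, using a decomposition that the rest of the theorem already requires. The classical arguments give a policy that is optimal from all states at once, which is more than the theorem asks for.

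\paragraph{Cycles and Lassos.}
Stopping a play at its first cycle goes back to Ehrenfeucht and Mycielski~\cite{em}; see also Aminof and Rubin~\cite{ar}. Two works are closest to ours. One of the fair mixing conditions of Gimbert and Zielonka~\cite{gz} says that the payoff of a word $yz$ lies between those of $y^\omega$ and $z$. Our identity is the elementary quantitative form of that condition for discounted sums. Chatterjee and Doyen~\cite{cd} show that simple lassos are optimal for a different objective, an expected finite horizon, by repeating good cycles and removing bad ones. Thus neither the two operations nor the identity should be regarded as new. Our point is that the shortened run has weight at most $\gamma$ in the identity. One cut therefore suffices, and cycles need not be classified as good or bad.

\paragraph{Penalties for Safety.}
Explicit penalties that enforce safety when failure occurs within a bounded time were also given by Massiani et al.~\cite{massiani} and by Thomas et al.~\cite{thomas}. The former assume that the optimum is attained, and the latter argue through the optimal $Q$-function. The penalty used here, the estimate~\eqref{eq:unsafe}, and the deduction of parts (b) and (c) of Theorem~\ref{thm:main} from it are those of Miller et al.~\cite{miller}, in condensed form.

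\section{The RTA Problem}
\label{sec:problem}

We recall the model of~\cite{miller}.

\paragraph{Plants and Runs.}
A \emph{plant} $\M=\langle Q,q_0,A,\D\rangle$ consists of a set $Q$ of $n$ states, an initial state $q_0$, a finite non-empty set $A$ of actions, and a transition function $\D:Q\times A\to Q$. A \emph{run} is an infinite word $(q_0,a_0)(q_1,a_1)\cdots$ over $Q\times A$ that begins at the initial state and satisfies $q_{t+1}=\D(q_t,a_t)$. We write $|y|$ for the length of a finite word $y$, and $y^\omega$ for $yyy\cdots$.

\paragraph{Switching Policies.}
A \emph{policy} $\pi$ assigns a distribution on $A$ to each history $q_0,a_0,\ldots,q_t$. Drawing the actions from these distributions produces a random run. A \emph{stationary} policy is given by a function $Q\to A$ applied to the current state. There are finitely many stationary policies, and each produces a single run.

\paragraph{Rewards.}
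A \emph{reward structure} $(f,\gamma)$ consists of a function $f:Q\times A\to\mathbb{R}$ and a discount factor $\gamma\in(0,1)$. An infinite word $w=w_0w_1\cdots$ over $Q\times A$ has reward
\[
f(w)=\sum_{t\ge0}\gamma^t f(w_t),
\]
which is at most $\max|f|/(1-\gamma)$ in absolute value. The reward $f(\pi)$ of a policy is the expected reward of its run. The \emph{value} is $V(\M,f,\gamma)=\sup_\pi f(\pi)$, taken over all policies, and a policy that attains it is \emph{optimal}.

\paragraph{Safe Policies.}
Given an unsafe set $\B\subseteq Q$, a run is \emph{safe} if none of its states lies in $\B$. A policy is \emph{safe} if its run is safe with probability one, and $\sfpolicy(\M,\B)$ denotes the set of such policies. The RTA problem asks for an \emph{optimal safe policy}, that is, a safe policy whose reward is at least that of every safe policy.

\section{Finding Optimal Safe Policies}
\label{sec:proof}

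In Section~\ref{sec:loop} we cut a run at its first loop and obtain an optimal stationary policy. In Section~\ref{sec:shaping} we deduce the theorem, and then give two supplements that its proof does not use.

\subsection{Repeating and Deleting the First Loop}
\label{sec:loop}

Let $\rho=(q_0,a_0)(q_1,a_1)\cdots$ be a run. Let $j\le n$ be the first time at which a state recurs, say $q_j=q_i$ with $i<j$. The \emph{cut} of $\rho$ is the factorization
\[
\rho=xyz,\qquad |x|=i,\quad |xy|=j.
\]
The word $y$ leads from $q_i$ back to $q_i$, so the \emph{lasso} $xy^\omega$ and the \emph{shortcut} $xz$ are both runs. Since $q_0,\ldots,q_{j-1}$ are distinct, some stationary policy maps $q_t$ to $a_t$ for all $t<j$, and every such policy produces the lasso. In particular, the run of a stationary policy equals its own lasso, so each of its states is first visited before time $n$.

\begin{proposition}
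\label{prop:stationary}
For every plant and every reward structure $(f,\gamma)$, no run earns more than the best stationary policy. Hence that policy is optimal.
\end{proposition}

\begin{proof}
Let $s$ be the reward of the best stationary policy, and let $s+d$ be the supremum of the rewards of all runs, so that $0\le d<\infty$. Take any run, with cut $xyz$, and put $\lambda=\gamma^{|y|}\le\gamma$. Then
\[
f(xyz)-f(xy^\omega)=\lambda\,\bigl(f(xz)-f(xy^\omega)\bigr).
\]
Indeed, after cancelling the common prefix ($xy$ on the left, $x$ on the right), both sides equal $\gamma^{|xy|}\bigl(f(z)-f(y^\omega)\bigr)$. The lasso earns at most $s$ and the shortcut at most $s+d$, so
\begin{equation}
\label{eq:average}
f(xyz)=(1-\lambda)\,f(xy^\omega)+\lambda\,f(xz)\;\le\;s+\gamma d.
\end{equation}
Taking the supremum over runs gives $d\le\gamma d$, so $d=0$. The reward of any policy is an average of rewards of runs, and is therefore at most $s$. \qed
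\end{proof}

\subsection{Reward Shaping}
\label{sec:shaping}

We can now prove the theorem of Miller et al. Their statement is the case $R=r_{\max}$, where $r_{\max}$ is the largest value of $r$.

\begin{theorem}
\label{thm:main}
Consider a plant $\M$ with $n$ states, an unsafe set $\B$, and a reward structure $(r,\gamma)$ with $0\le r\le R$, where $R>0$. Put
\[
p=-\frac{R}{\gamma^n(1-\gamma)},\qquad
r'(q,a)=\begin{cases}p&\text{if }q\in\B,\\ r(q,a)&\text{otherwise,}\end{cases}
\]
and write $V'=V(\M,r',\gamma)$. Then:
\begin{enumerate}[(a)]
\item Some stationary policy $\pi$ has $r'(\pi)=V'$.
\item $\sfpolicy(\M,\B)$ is non-empty exactly when $V'\ge0$.
\item If $V'\ge0$, then every stationary policy $\pi$ with $r'(\pi)=V'$ is an optimal safe policy for $(r,\gamma)$ and $\B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Proposition~\ref{prop:stationary} for $f=r'$.

A safe policy $\sigma$ almost surely pays no penalty, so $0\le r(\sigma)=r'(\sigma)\le V'$. This gives one direction of (b).

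An unsafe stationary policy $\pi$ is in $\B$ at some time $k<n$, by the cut. It receives $p$ at that step and at most $R$ at every other step, so
\begin{equation}
\label{eq:unsafe}
r'(\pi)\;\le\;\gamma^kp+\frac{R}{1-\gamma}\;<\;\gamma^np+\frac{R}{1-\gamma}\;=\;0.
\end{equation}
Hence, if $V'\ge0$, every stationary $\pi$ with $r'(\pi)=V'$ is safe, and $r(\pi)=V'\ge r(\sigma)$ for all safe $\sigma$. This is (c), and with (a) it gives the other direction of (b). \qed
\end{proof}

If $r_{\max}=0$, any $R>0$ may be used. The choice $R=r_{\max}=0$, which the wording in~\cite{miller} permits, leaves (a) true by Proposition~\ref{prop:stationary}, but makes (b) and (c) false.

\begin{example}
\label{ex:zero}
Let $Q=\B=\{q_0\}$ and $r=0$. With $R=0$ we get $r'=0$ and $V'=0$, although no policy is safe.
\end{example}

The identity in~\eqref{eq:average} also shows that stationarity is not needed in part (c).

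\begin{corollary}
In Theorem~\ref{thm:main}, if $V'\ge0$, then every policy $\pi$ with $r'(\pi)=V'$ is an optimal safe policy for $(r,\gamma)$ and $\B$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:stationary}, every run $\rho$ has $r'(\rho)\le V'$. Call $\rho$ \emph{maximal} if equality holds. Suppose some maximal run is unsafe, and let $xyz$ be the cut of one that enters $\B$ earliest. Both weights in~\eqref{eq:average} are positive, so $xy^\omega$ and $xz$ are maximal too. The lasso is safe by (c), so $xy$ avoids $\B$. But then $xz$ enters $\B$ earlier than $xyz$, a contradiction. Thus all maximal runs are safe. The run of $\pi$ is almost surely maximal, so $\pi$ is safe, and $r(\pi)=V'\ge r(\sigma)$ for all safe $\sigma$. \qed
\end{proof}

\subsubsection*{Markov Decision Processes}
After their theorem, Miller et al.\ remark that it extends to MDPs, where $\D(q,a)$ is a distribution on $Q$. The penalty becomes $p/\mu$, where $\mu$ is the least positive product of transition probabilities along a path of length $n$. Our identity proves this as well, if it is applied to one state at a time, in the manner of the inductive proofs of~\cite{em,gz}. We include the argument for completeness, and do not claim that it improves on the textbook proof for MDPs.

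For (a), let $f=r'$, and allow each state its own non-empty set of enabled actions. Fix a state $q$. Let $v$ be the supremum of the rewards of policies started at $q$, and let $s\le v$ be the supremum over those that use one fixed action at every visit to $q$. Consider a policy $\pi$ started at $q$ whose first action is deterministic. Such policies still have supremum $v$, as one sees by conditioning on the first action. Let $T\in\{1,2,\ldots,\infty\}$ be the time of first return to $q$, let $\lambda=E[\gamma^T]\le\gamma$, and let $c$ be the expected discounted reward before time $T$. The policy that restarts $\pi$ at every return to $q$ has a reward $\ell\le s$ that satisfies $\ell=c+\lambda\ell$. Therefore
\[
f(\pi)\le c+\lambda v=(1-\lambda)\ell+\lambda v\le s+\gamma(v-s),
\]
and $v=s$ as before. Since $A$ is finite, we can disable all but one action at $q$ without changing the value from $q$. The value from $q_0$ is also unchanged: follow any policy until it first reaches $q$, and then switch to a restricted policy whose reward from $q$ is arbitrarily close to $v$. Treating the states in turn leaves a single policy, which is stationary and optimal.

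For (b) and (c), let $\pi$ be stationary and unsafe. A shortest path to $\B$ of positive probability under $\pi$ repeats no state, so it has $k<n$ transitions. Its probability is at least $\mu$, because it extends to a path of length $n$ of positive probability. The penalty $p/\mu$ is thus paid at time $k$ with probability at least $\mu$. This gives~\eqref{eq:unsafe}, and the rest of the proof of Theorem~\ref{thm:main} is unchanged.

\section{Conclusion and Discussions}
\label{sec:conc}

We have derived the reward shaping theorem of~\cite{miller} from one decomposition of a run. The first loop has length at least one, which makes a stationary policy optimal. It closes by time $n$, which makes the penalty sufficient.

The proof also indicates why safety is a convenient constraint. The lasso and the shortcut of a safe run are both safe. For a run that is required to reach a goal, the lasso misses the goal if it occurs only in $z$, and the shortcut misses it if it occurs only in $y$. Under such constraints an optimal policy need not exist~\cite{miller}, and Zeitler et al.~\cite{zeitler} study how to approximate the optimum instead.

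\end{document}
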